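\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\CS}{\mathbb{C}(S)}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Penalized Tangent Likelihood and an Elementary Proof of
High-Dimensional Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{Qin2017}, the
$\sqrt{s\ln(d)/n}$ error bound for maximum tangent likelihood estimation with a
Lasso penalty. The only tools are Taylor's formula, Hoeffding's lemma and
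Markov's inequality. We first bound the loss from below by one quadratic
function, so that restricted strong convexity reduces to the concentration of
finitely many sample means. We then show that the estimation error lies in the
Lasso cone, a step previously taken from a result for convex losses. The
regularization parameter is unchanged, the error bound is four times smaller,
and the sample size requirement is weaker. Finally, we show that the proof
covers, besides the Gaussian model, every symmetric error distribution for which
the original statement is true.
\end{abstract}

\noindent\textbf{Keywords:} High-dimensional regression; Lasso; Nonconvex loss;
Robust estimation.

\section{Introduction}\label{sec.intro}

Bounded loss functions protect sparse regression against gross outliers. However,
they are not convex, and their theory is much heavier than that of the ordinary
Lasso. In this article we show that for one such loss, the tangent likelihood, a
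short and elementary analysis is available.

Maximum tangent likelihood estimation (MTE) was introduced by \citet{Qin2017}.
Its $\ell_1$-penalized version, MTE-Lasso, is
\begin{align}
\hat{\bb}\in\arg\min_{\bb\in\mathbb{R}^d}Q(\bb),\qquad
Q(\bb)=-\frac1n\sum_{i=1}^n\ln_t f(y_i-\x_i^T\bb)+\lambda_n\|\bb\|_1,
\label{eq.est}
\end{align}
where $f$ is a centered Gaussian density, $\ln_t(v)=\ln(v)$ for $v>t$, and
$\ln_t(v)=\ln(t)+(v-t)/t$ for $0\le v\le t$. Their Theorem 6 states that, with
high probability, every solution of \eqref{eq.est} in a given Euclidean ball
around the $s$-sparse true coefficient has $\ell_2$ error of order
$\sqrt{s\ln(d)/n}$.

Error bounds for nonconvex robust regression have been studied by several
authors. The closest work is \citet{Lozano2016}, whose scheme \citet{Qin2017}
follow: a gradient bound and a restricted strong convexity (RSC) inequality are
combined through the framework of \citet{Negahban2012}. The usual derivation of
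such an RSC inequality requires truncation, concentration of a supremum,
symmetrization, a contraction or comparison theorem, and peeling; see also
\citet{Loh2017}, who studied stationary points under an $\ell_1$ side constraint.
In addition, the estimation error must be placed in a cone. For this the main
text of \citet{Qin2017}, on which our comparison is based, appeals to Lemma 1 of
\citet{Negahban2012}, which assumes a convex loss. \citet{Beyhum2022} treated
global minimizers without convexity, using empirical process theory, a random
design and a penalty of order $\sqrt{\ln(nd)/n}$.

Our contribution is a complete proof that rests on two observations. First, near
the true coefficient the loss lies above a quadratic function whose coefficients
are sample means. Controlling these coefficients controls all directions and all
radii at once, which removes every empirical process step from the RSC argument.
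Second, the cone condition then follows from one expectation bound, obtained by
replacing the loss of each observation by a linear function with a random sign.
No concentration inequality for suprema, ghost sample, peeling or general theorem
on M-estimators is used.

Several ingredients have precedents. Entrywise perturbation of a Gram matrix
appears in \citet{vdGB2009}, and \citet{Sun2020} bounded the Hessian of the Huber
loss by applying Hoeffding's inequality to indicators of large errors. Our
replacement step, proved here in a few lines, is a one-sided relative of the
contraction principle of \citet{LT1991}. The point $h_0$ on which it turns is
borrowed from the minimax forecaster of online learning \citep{CB1997,CBS2011}.
Keeping a negative offset inside a supremum, in place of peeling, follows
\citet{Liang2015}. The closing calculation is the usual one for the Lasso
\citep{Bickel2009}.

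Section \ref{sec.loss} collects the properties of the loss. Section
\ref{sec.main} states two lemmas and the error bound, and identifies the error
distributions for which the bound holds. Section \ref{sec.concl} concludes. All
proofs are in the supplementary materials at the end of the article.

\section{Tangent Likelihood for Linear Regression}\label{sec.loss}

\subsection{Slope and Curvature of the Loss}

Consider the model $y_i=\x_i^T\bb_0+\epsilon_i$, $i=1,\dots,n$, with $d\ge2$
covariates and i.i.d.\ errors that are symmetric about zero. The design
$\X=(\x_1,\dots,\x_n)^T$ is fixed; a design independent of the errors is handled
by conditioning. The support $S$ of $\bb_0$ has $s\ge1$ elements. Let $f$ be the
$N(0,\sigma_R^2)$ density, with $\sigma_R$ and $t\in(0,f(0))$ fixed. We keep the
constants of \citet{Qin2017},
\[
c_0=\sigma_R^2,\qquad c_1=c_0^{3/2}t\sqrt{2\pi},\qquad
c_2=\frac1{c_0}+\frac{2e^{-3/2}}{c_1},\qquad R=-2\ln(t\sqrt{2\pi c_0}),
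\]
and put $\tau=\sqrt{c_0R}$, so that $f(\tau)=t$.

The loss $\rho(z)=-\ln_t f(z)$ is even, bounded and increasing in $|z|$, with
continuous derivative $\rho'(z)=(z/c_0)\min\{1,f(z)/t\}$. Its second derivative
is $1/c_0$ for $|z|<\tau$ and $(1-z^2/c_0)e^{-z^2/(2c_0)}/c_1$ for $|z|>\tau$.
Since $|z|f(z)$ is largest at $|z|=\sigma_R$, and
$(1-v)e^{-v/2}\ge-2e^{-3/2}$ for all $v$, we have
\begin{align}
|\rho'(z)|\le L:=\frac{f(\sigma_R)}{t\sigma_R},\qquad
\rho''(z)\ge\frac1{c_0}-c_2\ind\{|z|>\tau\}\quad(|z|\neq\tau).
\label{eq.rho}
\end{align}

\subsection{The Population Loss}\label{sec.pop}

Define
\[
Y_i(h)=\rho(\epsilon_i-h)-\rho(\epsilon_i),\qquad G(h)=\E Y_i(h),\qquad
Z(\D)=\frac1n\sum_{i=1}^nY_i(\x_i^T\D).
\]
Thus $Z(\D)$ is the change in the empirical loss from $\bb_0$ to $\bb_0+\D$. The
true coefficient minimizes the population loss for every design exactly when
\begin{align}
G(h)\ge0\quad\text{for all }h\in\mathbb{R}.\label{eq.ident}
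\end{align}
This property corresponds to the identity $\bb_t^*=\bb_0$ in Theorem 3 of
\citet{Qin2017}, and it is automatic in the Gaussian error model of their Section
2.2. Indeed, it holds for every symmetric unimodal distribution, because
\[
G(h)=\int_0^\infty\rho'(a)\big\{P(|\epsilon_1|\le a)-P(|\epsilon_1-h|\le a)\big\}\,da
\]
and, among intervals of a given length, the centered one has the largest
probability.

\section{Consistency of MTE-Lasso}\label{sec.main}

\subsection{Error Bound under High-Dimensional Regression}

Let $\CS=\{\D:\|\D_{S^c}\|_1\le3\|\D_S\|_1\}=\{\D:\|\D\|_1\le4\|\D_S\|_1\}$, and
fix a radius $u>0$. The following assumptions are those of \citet{Qin2017}.

\begin{enumerate}[label=A\arabic*,leftmargin=*]
\item $\|\x_i\|_\infty\le M$ for all $i$.
\item $\|\X\D\|_2^2/n\ge\kappa_{\rm RE}\|\D\|_2^2$ for all $\D\in\CS$, where
$\kappa_{\rm RE}>0$.
\item $u<\tau/(4M\sqrt s)$, and
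$\kappa_u:=P(|\epsilon_1|>\tau-4\sqrt sMu)<(1+2e^{-3/2}c_0/c_1)^{-1}$.
\end{enumerate}

The tail condition says that $\gamma:=1/c_0-c_2\kappa_u$ is positive. (The
original also allows $\gamma=0$, where its error bound is infinite.) For an
arbitrary $\alpha_1>0$ we set, again as in the original,
\[
\kappa_1=\gamma\kappa_{\rm RE}/4,\qquad C_t=ML,\qquad
\xi=C_t\sqrt{2(\alpha_1+1)},\qquad\lambda_n=2\xi\sqrt{\ln(d)/n}.
\]
We also use the abbreviations
\[
\mu=\lambda_n/2,\qquad\theta=n\mu/C_t^2,\qquad
\eta=c_2M^2\sqrt{\ln(d)/n},\qquad r_0=4\sqrt s\,u.
\]

Call $\D$ \emph{improving} if $Q(\bb_0+\D)\le Q(\bb_0)$. The error of any
solution of \eqref{eq.est} is improving. By the triangle inequality, an improving
vector satisfies
\begin{align}
Z(\D)\le\lambda_n(\|\D_S\|_1-\|\D_{S^c}\|_1)=\mu(4\|\D_S\|_1-2\|\D\|_1).
\label{eq.basic}
\end{align}
Our first lemma supplies a lower bound on $Z$ to set against \eqref{eq.basic}.

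\begin{lemma}\label{lem.local}
Under A1 and A3, with probability at least $1-6d^{-\alpha_1}-2d^{-6}$,
\[
Z(\D)\ge\frac{\gamma}{2n}\|\X\D\|_2^2-\Big(\mu-\frac1\theta\Big)\|\D\|_1
-\eta\|\D\|_1^2\qquad\text{whenever }\|\D\|_1\le r_0.
\]
\end{lemma}

Lemma \ref{lem.local} takes the place of both the gradient bound and the RSC
inequality. For an error known to lie in $\CS$, nothing else is needed. The lemma
also excludes improving vectors outside $\CS$ that have a small $\ell_1$ norm,
because the spare term $\|\D\|_1/\theta$ then absorbs $\eta\|\D\|_1^2$.

It remains to exclude those with a large $\ell_1$ norm. We do so in a
neighborhood $\T$ of either of two kinds:
\begin{enumerate}[label=(\roman*)]
\item $\T=\{\D:\|\D\|_2\le u\}$, when the errors satisfy \eqref{eq.ident};
\item $\T=\{\D:\|\D\|_1\le r_0\}$, with no further condition on the errors.
\end{enumerate}

\begin{lemma}\label{lem.cone}
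Assume A1 and A3, let $\T$ be as in (i) or (ii), and fix $r_*>0$. With
probability at least $1-4(r_0/r_*)d^{-\alpha_1}$, every improving
$\D\in\T\setminus\CS$ has $\|\D\|_1\le r_*$.
\end{lemma}

Together, the two lemmas force the error into the cone and then bound its length.

\begin{theorem}\label{thm.main}
Assume A1--A3, let $\T$ be as in (i) or (ii), and suppose that
$n\ge(32c_2M^2s/\kappa_1)^2\ln(d)$. With probability at least
$1-\alpha_5\exp(-\alpha_6n\lambda_n^2)$, every $\hat{\bb}\in\bb_0+\T$ with
$Q(\hat{\bb})\le Q(\bb_0)$, and in particular every solution of \eqref{eq.est} in
$\bb_0+\T$, satisfies
\[
\|\hat{\bb}-\bb_0\|_2\le\frac{2\xi}{\kappa_1}\sqrt{\frac{s\ln(d)}{n}}.
\]
Here $\alpha_6=\min\{\alpha_1/2,6\}/(4\xi^2)$, and $\alpha_5$ depends only on
$\alpha_1$, $t$ and $\sigma_R$.
\end{theorem}

Theorem 6 of \citet{Qin2017} follows from case (i) with $u=\tau/(12M\sqrt s)$,
for which $\bb_0+\T$ is their ball $\mathbb{K}_{\bb_0}$. Their statement leaves
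$u$ implicit. Since $u$ is the distance at which curvature is guaranteed, we read
it as the radius of that ball; any larger $u$ allowed by A3 is covered too. Their
bound has $8\xi/\kappa_1$ in place of $2\xi/\kappa_1$. Their first sample size
condition is ours with $388$ in place of $32$, and their second is not needed for
the bound.

\begin{remark}
The theorem also gives existence, without \eqref{eq.ident}. Suppose its error
bound is less than $u$, as the second sample size condition of \citet{Qin2017}
ensures. Let $\bb_0+\D$ minimize $Q$ over $\bb_0+\T$ in case (ii). On the event
of the theorem the proof gives $\D\in\CS$, so $\|\D\|_1\le4\sqrt s\|\D\|_2<r_0$.
This point is therefore an unconstrained local minimizer of $Q$ that satisfies
the bound.
\end{remark}

\subsection{Range of Error Distributions}

Case (i) includes the Gaussian model and all symmetric unimodal errors that meet
the tail condition. One might hope that symmetry and the tail condition suffice
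by themselves. The next result, which is not used in proving Theorem
\ref{thm.main}, shows that they do not.

\begin{proposition}\label{prop.nec}
Let $M=s=1$, and fix any symmetric error distribution that satisfies A3 but not
\eqref{eq.ident}. There is $h_*>0$ with the following property. For every
sufficiently large $d$, and then every sufficiently large even $n$, there are a
coefficient $\bb_0$ and a design satisfying A1 and A2 with $\kappa_{\rm RE}=1/40$
such that, with probability at least $1/2$, some solution of \eqref{eq.est}
satisfies
\[
\frac{h_*}{2\sqrt d}\le\|\hat{\bb}-\bb_0\|_2\le u.
\]
\end{proposition}

The failure probability in the original statement is
$\alpha_5d^{-4\alpha_6\xi^2}$, which is below $1/2$ for a large fixed $d$, and
its error bound tends to zero as $n\to\infty$. That statement is thus false for
every distribution in Proposition \ref{prop.nec}, and no generality is lost in
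case (i).

Such distributions exist. For $R=0.1$ the threshold in A3 exceeds $0.68$. Put
mass $0.33$ at zero and mass $0.335$ at each of $\pm a$. Then $\kappa_u\le0.67$,
while $G(a)\to-0.005\{\sup\rho-\rho(0)\}<0$ as $a\to\infty$.

\section{Conclusion}\label{sec.concl}

We have derived the high-dimensional error bound for MTE-Lasso from a quadratic
lower bound and one expectation bound. The argument keeps the original
regularization parameter, improves the constants, and proves the cone condition
without convexity. Apart from evenness, it uses the loss only through
\eqref{eq.rho} and \eqref{eq.ident}, so it applies to other robust losses with
these properties.

\appendix
\section*{Supplementary Materials}
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}

Hoeffding's lemma \citep{Hoeffding1963} states that a centered variable $V$
confined to an interval of length $2c$ has $\E e^{zV}\le e^{z^2c^2/2}$ for all
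real $z$. Let $\bar{\mathbf V}$ be the average of $n$ independent centered
vectors in $\mathbb{R}^m$ whose coordinates are of this kind. Bounding a maximum
of $2m$ exponentials by their sum gives, for $a>0$,
\begin{align}
\E\exp\Big\{\frac{na}{c^2}\big(\|\bar{\mathbf V}\|_\infty-a\big)\Big\}
\le2m\exp\Big(-\frac{na^2}{2c^2}\Big).\label{eq.hoef}
\end{align}
For $(m,c,a)=(d,C_t,\mu)$ we have $\theta\mu=2(\alpha_1+1)\ln(d)$, and this reads
\begin{align}
\E e^{\theta(\|\bar{\mathbf V}\|_\infty-\mu)}\le2d^{-\alpha_1}.\label{eq.hoef2}
\end{align}

\begin{proof}[Proof of Lemma \ref{lem.local}]
Put $w_i=1/c_0-c_2\ind\{|\epsilon_i|>\tau-Mr_0\}$, so that $\E w_i=\gamma$. By
\eqref{eq.rho}, $\rho''\ge w_i$ almost everywhere within distance $Mr_0$ of
$\epsilon_i$. Taylor's formula with integral remainder gives
\begin{align}
Y_i(h)\ge-\rho'(\epsilon_i)h+\tfrac12w_ih^2\qquad\text{for }|h|\le Mr_0.
\label{eq.taylor}
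\end{align}
Let $\mathbf g=n^{-1}\sum_i\rho'(\epsilon_i)\x_i$ and
$\mathbf W=n^{-1}\sum_i(w_i-\gamma)\x_i\x_i^T$. If $\|\D\|_1\le r_0$, then
$|\x_i^T\D|\le Mr_0$, and averaging \eqref{eq.taylor} yields
\[
Z(\D)\ge\frac{\gamma}{2n}\|\X\D\|_2^2-\|\mathbf g\|_\infty\|\D\|_1
-\frac12\max_{j,k}|W_{jk}|\,\|\D\|_1^2.
\]
By symmetry $\E\rho'(\epsilon_i)=0$, so \eqref{eq.hoef2} and Markov's inequality
give $P(\|\mathbf g\|_\infty>\mu-1/\theta)\le2e\,d^{-\alpha_1}\le6d^{-\alpha_1}$.
Likewise, \eqref{eq.hoef} with $(m,c,a)=(d^2,c_2M^2/2,2\eta)$ gives
$P(\max_{j,k}|W_{jk}|>2\eta)\le2d^{-6}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.cone}]
Define
\[
\phi(r)=(1-\theta\mu)\min(r,r_0)+(1-2\theta\mu)(r-r_0)_+,\qquad
F=\max_{\D\in\T}\{\phi(\|\D\|_1)-\theta Z(\D)\}.
\]
Taking $\D=\mathbf 0$ shows that $F\ge0$. Let $\D\in\T\setminus\CS$ be improving,
with $r=\|\D\|_1$. In both cases (i) and (ii) we have
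$4\|\D_S\|_1\le\min(r,r_0)$, so \eqref{eq.basic} gives
$-Z(\D)\ge\mu\min(r,r_0)+2\mu(r-r_0)_+$. Hence $F\ge r$. By Markov's inequality,
it suffices to show that $\E F\le4r_0d^{-\alpha_1}$.

\emph{Replacing one observation.} Fix $i$ and a nonrandom continuous function $B$
on $\T$. Write $h=\x_i^T\D$, and put
\[
a_\pm=\max_{\D\in\T}\{B(\D)\pm Lh\},\qquad h_0=\frac{a_+-a_-}{2L}.
\]
Since $Y_i$ is $L$-Lipschitz, every $\D\in\T$ satisfies
\begin{align*}
B(\D)&\le\min\{a_+-Lh,\ a_-+Lh\}=\tfrac12(a_++a_-)-L|h-h_0|,\\
-Y_i(h)&\le-Y_i(h_0)+L|h-h_0|.
\end{align*}
Moreover, $\E Y_i(h_0)\ge0$. In case (i) this is \eqref{eq.ident}. In case (ii)
it follows from \eqref{eq.taylor}, because $|h_0|\le\max_{\T}|h|\le Mr_0$. Adding
the two lines, maximizing and taking expectations, we obtain
\[
\E\max_{\D\in\T}\{B(\D)-Y_i(\x_i^T\D)\}\le\tfrac12(a_++a_-)
=\E\max_{\D\in\T}\{B(\D)+L\zeta_i\x_i^T\D\},
\]
where $\zeta_1,\dots,\zeta_n$ denote independent uniform signs, independent of
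the errors.

\emph{Bounding $\E F$.} Apply this inequality to $nF/\theta$ for $i=1,\dots,n$ in
turn, each time conditioning on the other terms and absorbing them into $B$. With
$N=\|n^{-1}\sum_iL\zeta_i\x_i\|_\infty$, and since $\|\D\|_1\le\sqrt d\,r_0$ on
$\T$, we get
\[
\E F\le\E\max_{0\le r\le\sqrt d\,r_0}\{\phi(r)+\theta Nr\}.
\]
For such $r$, the inequalities $1+z\le e^z$ and $e^{-\theta\mu}\le d^{-2}$ give
\[
\phi(r)+\theta Nr\le\min(r,r_0)\,e^{\theta(N-\mu)}+(r-r_0)_+\,e^{\theta(N-2\mu)}
\le2r_0\,e^{\theta(N-\mu)}.
\]
Now \eqref{eq.hoef2} yields $\E F\le4r_0d^{-\alpha_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Take $r_*=r_0/(1+\theta\eta r_0)$, so that $r_*\le r_0$ and
$\eta r_*\le1/\theta$. Work on the events of both lemmas, and let $\D\in\T$ be
improving.

If $\D\notin\CS$, then $\|\D\|_1\le r_*$ by Lemma \ref{lem.cone}, and so
$Z(\D)\ge-\mu\|\D\|_1$ by Lemma \ref{lem.local}. But outside the cone
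\eqref{eq.basic} gives $Z(\D)<-\mu\|\D\|_1$. Hence $\D\in\CS$.

It follows that $\|\D\|_1\le4\sqrt s\|\D\|_2$ and, in both cases, that
$\|\D\|_1\le r_0$. Lemma \ref{lem.local}, A2 and \eqref{eq.basic} now give
\[
(2\kappa_1-16s\eta)\|\D\|_2^2\le Z(\D)+\mu\|\D\|_1\le3\mu\|\D_S\|_1
\le3\mu\sqrt s\|\D\|_2.
\]
The sample size condition says that $16s\eta\le\kappa_1/2$. Therefore
$\|\D\|_2\le2\mu\sqrt s/\kappa_1$, which is the stated bound.

Finally, $Mr_0<\tau$ implies $\theta\eta r_0\le K\ln(d)$ with
$K=\sqrt{2(\alpha_1+1)}\,c_2\tau/L$. As $\ln(d)\le(2/\alpha_1)d^{\alpha_1/2}$,
the probability that either event fails is at most
\[
\{10+4K\ln(d)\}d^{-\alpha_1}+2d^{-6}\le(12+8K/\alpha_1)\,d^{-\min\{\alpha_1/2,6\}}.
\]
This equals $\alpha_5\exp(-\alpha_6n\lambda_n^2)$ with $\alpha_5=12+8K/\alpha_1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.nec}]
The function $G$ is even and continuous, vanishes at zero, and has a nonnegative
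limit at infinity. It thus attains a minimum $G_*<0$. Let $h_*$ be its smallest
positive minimizer, and set
\[
b=\min(u,h_*)/16,\qquad\bb_0=(b,0,\dots,0)^T,\qquad
\x_i=((-1)^i/2,1,\dots,1)^T.
\]
With $v=\sum_{j\ge2}\Delta_j$ we have $\|\X\D\|_2^2/n=v^2+\Delta_1^2/4$, while
$\|\D\|_2^2\le10\Delta_1^2$ on $\CS$. So A1 and A2 hold as claimed. The objective
is continuous and coercive. Averaging the coordinates $j\ge2$ preserves the loss
and does not increase the penalty, so some solution $\bb_0+\D$ has
$\Delta_j=v/(d-1)$ for all $j\ge2$.

Let $G_+$ and $G_-$ be the averages of the $Y_i$ over even and odd $i$, so that
$Z(\D)=\frac12\sum_\pm G_\pm(v\pm\Delta_1/2)$. The empirical distribution
function of $m$ i.i.d.\ observations is uniformly within $a$ of the true one with
probability at least $1-2e^{-2ma^2}$ \citep{Massart1990}. Apply this to each half
of the errors with $a=2/\sqrt n$, and integrate by parts. With probability at
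least $1-4e^{-4}>1/2$, both $G_\pm$ are then uniformly within $C/\sqrt n$ of $G$,
where $C=4\int|\rho'|<\infty$.

Take $d$ so large that $C\le\xi b\sqrt{\ln(d)}$, that is,
$2C/\sqrt n\le\lambda_nb$. On the above event, comparing the solution with
$(b,h_*,0,\dots,0)^T$ gives
\[
\frac12\sum_\pm\{G(v\pm\Delta_1/2)-G_*\}+\lambda_n(|\Delta_1|+|v|)
\le\lambda_n(h_*+3b).
\]
In particular, $|\Delta_1|+|v|\le h_*+3b$. The right side tends to zero as
$n\to\infty$, whereas $G(h)-G_*$ is bounded away from zero for $|h|\le h_*-b$.
Hence $|v|+|\Delta_1|/2\ge h_*-b$ for large $n$. These two inequalities imply
$|\Delta_1|\le8b\le u/2$ and $h_*/2\le|v|\le2h_*$. Thus
$\|\D\|_2^2=\Delta_1^2+v^2/(d-1)$ lies between $h_*^2/(4d)$ and $u^2$ once $d$ is
large.
\end{proof}

\end{document}
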